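# Shuffling Is Not Enough: The Price of Random Orderings in Sequential Knockoff Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential conditional independent pairs (SCIP) algorithm of Candès, Fan, Janson and Lv produces valid model-X knockoffs in whatever order it visits the $p$ variables. Its authors note that the order may be drawn at random for each observation. We determine what a uniformly random order costs when the covariates are Gaussian. Score a construction by the smallest ratio, over all variables, of the separation $\frac12\mathbb E(X_j-\tilde X_j)^2$ to the conditional variance of $X_j$ given the other covariates. In the worst case, uniformly shuffled SCIP falls short of the best score by a factor of
$$2^{\sqrt{2\log_2 p}},$$
up to powers of $\log p$. This loss already occurs for correlation matrices with condition number at most $2+\varepsilon$ and vanishing pairwise correlations. In a sparse linear model on these designs, it forces every knockoff statistic to use more than polylogarithmically many samples, although $O(\log^2p)$ suffice with other knockoffs. A non-uniform shuffle removes the loss. Given any Gaussian design and any knockoff construction for it, an $O(p^3)$ algorithm draws an order under which SCIP attains, in expectation, at least $1/12$ of that construction's separation on every variable.

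**Keywords.** Model-X knockoffs, sequential sampling, random ordering, false discovery rate, power, barrier method

## 1 Introduction

### 1.1 Shuffling the variables

A knockoff has two jobs. It must be exchangeable with its original, so that the false discovery rate (FDR) is controlled. It must also differ from its original, so that discoveries can be made. Candès et al. (2018, Algorithm 1) gave a recipe that does the first job for every covariate distribution. Visit the variables one at a time, and on visiting $j$, draw $\tilde X_j$ from the conditional law of $X_j$ given the other covariates and the knockoffs already drawn. This is SCIP.

Validity does not depend on the order of the visits, and Section 3.4.1 of that paper points out that each row of the design may use its own random order. For the second job the order does matter. Every knockoff is one more variable to condition on, so variables visited late have less room to move. A uniform shuffle is the natural response, since it gives each variable the same chance of coming early.

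How close does this come to the best possible knockoffs? For a well-conditioned design, one might expect a constant fraction of the visits to pass before the room runs out, so that only a constant factor is lost. We show that this is false, find the true factor, and give a shuffle that does lose only a constant.

### 1.2 A first look at the results

Throughout, $X\sim\mathcal N(0,\Sigma)$. In this case the best knockoffs are known, so SCIP can be compared with an exact benchmark. Call $s_j=\frac12\mathbb E(X_j-\tilde X_j)^2$ the *separation* of variable $j$. For standardized variables it equals $1-\operatorname{corr}(X_j,\tilde X_j)$.

- **An example.** For each $\kappa>2$, there are correlation matrices with condition number at most $\kappa$ on which uniformly shuffled SCIP has average separation at most $2^{-\sqrt{2\log_2p}}(\log p)^{O(1)}$. Equicorrelated knockoffs have separation at least $2/\kappa$ on the same designs (Theorem 3.1).
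- **A matching guarantee.** Up to powers of $\log p$, no Gaussian design makes the uniform shuffle lose more, for the worst-variable score of Section 2.1 (Theorem 3.2). Both theorems extend to samplers that draw $M$ knockoffs per variable, for fixed $M$. The factor is then $\exp\sqrt{2\log(1+M)\log p}$.
- **A better shuffle.** For every attainable separation vector $s^*$, an efficiently sampled order gives SCIP expected separation at least $s_j^*/12$ for all $j$. No bound on the condition number is needed (Theorem 4.1).
- **Power.** Take a linear model with $\lceil\log p\rceil$ equal positive coefficients in random positions, and designs with condition number at most a fixed $\kappa>2$. The worst-case sample size of uniformly shuffled SCIP, with the best feature statistic, is $2^{\sqrt{2\log_2p}}$ up to powers of $\log p$. With the better shuffle it is $O(\log^2p)$ (Corollary 5.2).

### 1.3 Relationship with work on knockoff constructions

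SCIP underlies the hidden Markov model knockoffs of Sesia et al. (2019) and the regression-based samplers of Kormaksson et al. (2021) and He et al. (2021). The closest general theory is that of Bates et al. (2021). They characterize all knockoff distributions sequentially, choose orderings to reduce running time, and prove a lower bound on the number of density evaluations. Our question concerns the quality of the output. For a random order, we know of no published bound on it beyond the immediate one that comes from being visited first with probability $1/p$.

Other negative results have different causes. Li and Fithian (2021) show that all fixed-X knockoffs fail when the inverse Gram matrix has a large eigenvalue with a dense eigenvector. Our designs have no large eigenvalue, and they admit nearly uncorrelated knockoffs when $\kappa$ is close to 2. Liu and Rigollet (2019) study knockoffs in which every variable receives the separation it would get by going first, and they note that these need not exist. Spector and Janson (2022) show that large separation alone does not guarantee power. For that reason we prove our power statements directly.

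### 1.4 Relationship with nucleation and barrier arguments

Our example works by nucleation: one small cluster among very many is visited in an unlikely order, and the effect spreads to the whole system. This mechanism is familiar from bootstrap percolation (Aizenman and Lebowitz, 1988).

The better shuffle adapts the barrier method of Batson et al. (2012). We use it in the randomized form of Cohen et al. (2016), in which an inverse matrix is kept from growing in expectation. The goal of retaining a constant share of every coordinate of a feasible vector is that of contention resolution (Feldman et al., 2016). Our proofs do not rely on results from these papers.

### 1.5 Outline of the paper

- Section 2 defines the benchmark and reduces SCIP to a matrix recursion.
- Section 3 determines the loss of the uniform shuffle.
- Section 4 constructs the better shuffle.
- Section 5 converts separation into sample size.
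- Section 6 discusses limitations and open questions.

## 2 Problem statement

### 2.1 The benchmark

Let $\Sigma\succ0$, $\Theta=\Sigma^{-1}$ and $v_j=\operatorname{Var}(X_j\mid X_{-j})=1/\Theta_{jj}$. A vector $\tilde X$, generated without using the response, is a knockoff for $X$ if exchanging any $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$.

For every knockoff, $\operatorname{Cov}(X,\tilde X)=\Sigma-\operatorname{diag}(s)$. The attainable separation vectors are exactly those with
$$s\ge0,\qquad \operatorname{diag}(s)\preceq2\Sigma \tag{2.1}$$
(Candès et al., 2018, Sections 3.1 and 3.4).

We score a construction by $\min_js_j/v_j$, which does not depend on the units of the variables. By (2.1), the best score is $2/L$, where
$$L=\lambda_{\max}\big(\operatorname{diag}(v)^{1/2}\,\Theta\,\operatorname{diag}(v)^{1/2}\big).$$
The number $L$ lies between 1 and the condition number of $\Sigma$.

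Orders are always drawn independently of the data. Under a random order, SCIP is still a valid construction. Its separation $\bar s_j$ is the expectation of $s_j$ over the order.

**Definition 2.1.** The *loss* of the uniform shuffle on $\Sigma$ is
$$\operatorname{loss}(\Sigma)=\frac{2/L}{\min_j\bar s_j/v_j},$$
where $\bar s$ is computed under a uniformly random order.

### 2.2 A matrix recursion

It takes no extra work to treat a family of samplers. When $j$ is visited, let $\mathcal N(\mu,u_j)$ be the law of $X_j$ given $X_{-j}$ and everything generated so far. A sampler of *gain* $M$ uses one of the following two rules at every visit.

1. For an integer $M\ge1$, draw $M$ independent copies from $\mathcal N(\mu,u_j)$. Each has separation $u_j$.
2. For $\rho\in(-1,1)$ and $M=(1-\rho)/(1+\rho)$, draw $\tilde X_j$ from $\mathcal N\big(\mu+\rho(X_j-\mu),(1-\rho^2)u_j\big)$. The separation is $(1-\rho)u_j$.

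The first rule is the Gaussian form of the multiple knockoffs of He et al. (2021). The second is a reversible step of the kind considered by Bates et al. (2021). SCIP is the case $M=1$ of either rule, and then $s_j=u_j$.

**Lemma 2.2.** *Start from $A=\Theta$, and after visiting $j$ replace $A$ by*
$$T_j(A)=A+M\,\frac{Ae_je_j^\top A}{A_{jj}}.$$
*Then $u_j=1/A_{jj}$, evaluated just before the visit. Moreover,*
$$T_j(A)^{-1}=A^{-1}-\frac{M}{1+M}\,u_j\,e_je_j^\top. \tag{2.2}$$

*Proof.* We show by induction that $X$ and the variables generated so far form a nondegenerate centered Gaussian vector, whose precision matrix $Q$ agrees with $A$ on the unvisited covariates.

Let $z$ collect all current variables except $x_j$. Then $u_j=1/Q_{jj}$ and $\mu=-Q_{jz}z/Q_{jj}$. The visit multiplies the joint density by the conditional density of the new variables. Under either rule, the part of that factor's exponent that is quadratic in $z$ equals $-M\mu^2/(2u_j)$. Hence $Q_{zz}$ increases by $MQ_{zj}Q_{jz}/Q_{jj}$, which completes the induction.

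Identity (2.2) is the Sherman–Morrison formula. ∎

In particular, $A$ increases in the positive semidefinite order, and $u_j\le v_j$.

## 3 Uniformly random orderings

### 3.1 The worst-case loss

Fix $M>0$ and put
$$g=1+M,\qquad \Lambda_p=g^{\sqrt{2\log_gp}}=\exp\sqrt{2\log g\,\log p}.$$
In this section the sampler has gain $M$ and the order is uniform.

**Theorem 3.1.** *Let $\kappa>1+1/M$. There is $C=C(M,\kappa)$ such that, for all large $p$, some $p\times p$ correlation matrix with condition number at most $\kappa$ satisfies*
$$\frac1p\sum_{j=1}^p\mathbb E\,u_j\le\frac{(\log p)^C}{\Lambda_p}.$$
*The off-diagonal entries of these matrices tend to zero uniformly as $p\to\infty$.*

**Theorem 3.2.** *There is $c=c(M)>0$ such that, for every $p\ge2$, every $\Sigma\succ0$ and every $j$,*
$$\mathbb E\,u_j\ge\frac{c\,v_j}{L\,(\log p)^{3/2}\,\Lambda_p}.$$

A correlation matrix with condition number at most $\kappa$ has $v_j\ge1/\kappa$ and $L\le\kappa$. Taking $M=1$ therefore gives our main result.

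**Corollary 3.3.** *For SCIP there is a constant $C$ such that, for all large $p$,*
$$(\log p)^{-C}\,2^{\sqrt{2\log_2p}}\ \le\ \sup_\Sigma\operatorname{loss}(\Sigma)\ \le\ C(\log p)^{3/2}\,2^{\sqrt{2\log_2p}}.$$
*The same holds, with $C=C(\kappa)$, when the supremum is restricted to correlation matrices with condition number at most a fixed $\kappa>2$.*

The restriction on $\kappa$ in Theorem 3.1 is needed. Suppose $L\le1+1/M$ and rescale so that all $v_i=1$. Then (2.2) gives $A^{-1}\succeq e_je_j^\top/L$ for every unvisited $j$, so $u_j\ge1/L$.

### 3.2 The example

We first explain the exponent informally. One visit can multiply the precision in a given direction by almost $g$. Once that precision has reached $g^k$, a variable with squared loading about $g^{-k}$ can raise it again. A bounded condition number leaves room for about $g^k$ such variables, so one of them falls in the next $g^{-m}$ fraction of the order with probability about $g^{k-m}$.

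Climbing $m$ levels in this way has probability about $g^{-m^2/2}$. Among nearly $p$ independent clusters, one will succeed if $m^2/2\approx\log_gp$. We arrange for a single success to affect almost all variables.

**Factor dynamics.** Take $\Theta=I+F^\top F$, where the columns $f_1,\dots,f_p\in\mathbb R^B$ of $F$ have nonnegative entries. By Lemma 2.2 and induction, the entries of $A$ on the unvisited variables have the form
$$A_{ik}=\mathbf 1_{i=k}+f_i^\top\Gamma f_k.$$
Here $\Gamma$ starts at $I_B$, and a visit to $j$ gives
$$u_j=\frac1{1+f_j^\top\Gamma f_j},\qquad \Gamma\leftarrow\Gamma+M\,\frac{\Gamma f_jf_j^\top\Gamma}{1+f_j^\top\Gamma f_j}. \tag{3.1}$$
All entries of $\Gamma$ are therefore nonnegative and never decrease. If $f_j=\sqrt w\,e_b$, the visit acts on $\Gamma_{bb}$ by
$$\Gamma_{bb}\leftarrow\Gamma_{bb}\,\psi(w\Gamma_{bb}),\qquad\psi(x)=\frac{1+gx}{1+x}. \tag{3.2}$$
The function $\psi$ increases from 1 to $g$, so the map in (3.2) is increasing. To bound $\Gamma_{bb}$ from below, we may thus apply (3.2) at selected visits and ignore all the others.

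**Lemma 3.4.** *Let $a>1/M$. There is $\theta>0$ such that, for all large $N$, applying the map $\gamma\mapsto\gamma\,\psi(a\gamma/N)$ a total of $N$ times, starting from 1, gives a value of at least $e^{\theta N}$.*

The proof is in Appendix A.

*Proof of Theorem 3.1.* Fix $a$ with $1/M<a<\kappa-1$. Constants may depend on $M$ and $a$. Let $m$ be a large integer, to be chosen below. Take $N=\lceil C_1\log m\rceil$, with $C_1$ large enough that $e^{\theta N}\ge3gm^6$.

*The design.* There are $B$ clusters. Each variable in cluster $b$ has $f_j=\sqrt w\,e_b$ for some weight $w$. A cluster consists of:

- a *core* of $N$ variables of weight $a/N$;
- for each $k=1,\dots,m+1$, a *rung* of $\lceil2g^km^3\rceil$ variables of weight $g^{-k}m^{-5}$.

The weights in a cluster sum to at most $a+6/m$. All remaining variables are *bystanders*, with $f_j=p^{-2}(1,\dots,1)^\top$.

*Ignition.* Generate the order by giving the variables independent uniform arrival times in $[0,1]$. For $k=0,\dots,m+1$, call $[kg^{-m},(k+1)g^{-m})$ slot $k$. These slots lie in $[0,1]$ for large $m$. Say that a cluster *ignites* if:

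1. its whole core arrives in slot 0;
2. for each $k=1,\dots,m$, some variable of rung $k$ arrives in slot $k$;
3. at least $m^3$ variables of rung $m+1$ arrive in slot $m+1$.

Suppose cluster $b$ ignites. By Lemma 3.4, $\Gamma_{bb}\ge3gm^6$ at the start of slot 1. We claim that at the start of slot $k$, for $1\le k\le m+1$,
$$\Gamma_{bb}\ge3g^km^6(1+1/m)^{-(k-1)}\ge g^km^6.$$
Indeed, given this bound for $k$, a visit to rung $k$ in slot $k$ has $w\Gamma_{bb}\ge m$. It multiplies $\Gamma_{bb}$ by at least $\psi(m)\ge g/(1+1/m)$, which gives the bound for $k+1$.

Each of the $m^3$ visits in the last slot then multiplies $\Gamma_{bb}$ by at least $\psi(1)>1$. A bystander has $f_j^\top\Gamma f_j\ge p^{-4}\Gamma_{bb}$, because the entries of $\Gamma$ are nonnegative. By (3.1), every bystander arriving after time $(m+2)g^{-m}$ has
$$u_j\le p^4\,\psi(1)^{-m^3}. \tag{3.3}$$

*The probability of ignition.* The requirements concern disjoint sets of variables, so they are independent. The first has probability $g^{-mN}$. The requirement on rung $k\le m$ has probability at least $1-\exp(-g^{k-m})\ge g^{k-m}/2$. The last involves a binomial count with mean at least $2m^3$, so Chebyshev's inequality gives it probability at least $1/2$ for large $m$. A cluster therefore ignites with probability at least
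$$2^{-(m+1)}g^{-mN-m(m-1)/2}\ge g^{-m^2/2-C_2m\log m}.$$
Take $B=\lceil(m\log g)\,g^{m^2/2+C_2m\log m}\rceil$. Different clusters ignite independently, so the probability that none does is at most $g^{-m}$.

*The choice of $m$.* Each cluster has $g^{O(m)}$ variables. Hence the clusters together have at most $g^{m^2/2+C_3m\log m-m}$ variables. Let $m$ be the largest integer with
$$m^2/2+C_3m\log m\le\log_gp.$$
Then the clusters contain at most a fraction $g^{-m}$ of the $p$ variables, and
$$m=\sqrt{2\log_gp}-O(\log\log p).$$
Since $\log p=O(m^2)$, the right side of (3.3) is at most $g^{-m}$ for large $p$.

We always have $u_j\le1$. A bystander can fail to satisfy (3.3) only if it arrives before time $(m+2)g^{-m}$ or no cluster ignites. It thus has $\mathbb Eu_j\le(m+4)g^{-m}$. Including the cluster variables,
$$\frac1p\sum_j\mathbb Eu_j\le(m+5)g^{-m}\le\frac{(\log p)^{O(1)}}{\Lambda_p}.$$

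*The condition number.* The cluster variables contribute to $FF^\top$ a diagonal matrix with entries at most $a+6/m$. The bystanders contribute a matrix of norm at most $pBp^{-4}\le p^{-2}$. Therefore
$$I\preceq\Theta\preceq(1+a+o(1))I.$$
Also $\delta=\max_j\|f_j\|^2\to0$. The matrix $I-\Sigma$ is positive semidefinite, and its diagonal entries are at most $1-1/\Theta_{jj}\le\delta$. All its entries are thus at most $\delta$ in absolute value.

Rescaling to unit variances consequently changes the condition number and every $u_j$ by a factor $1+o(1)$, and all pairwise correlations are $o(1)$. Since $1+a<\kappa$, the theorem follows. ∎

### 3.3 The matching guarantee

For a general design, we must rule out any faster way of building a large eigenvalue. The next lemma shows that only eigenvalues above roughly $y/g$ can drive growth above level $y$. Write
$$H_y(A)=\sum_\lambda(\lambda-y)_+,$$
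where the sum runs over the eigenvalues of $A$ with multiplicity. By Weyl's monotonicity theorem, adding a positive semidefinite matrix to $A$ increases $H_y$ by an amount between zero and the trace of that matrix.

**Lemma 3.5.** *Let $A\succ0$ have all diagonal entries at least 1. For $y>0$ and $0<\eta\le1$,*
$$\sum_{i=1}^p\big[H_y(T_iA)-H_y(A)\big]\le\frac{2M}\eta\sum_{\lambda>y/(g(1+\eta))}\lambda^2.$$

*Proof.* Let $P$ be the spectral projection of $A$ onto the eigenvalues in the last sum. Fix $i$ and put $w=Ae_i/\sqrt{A_{ii}}$. Then $T_iA=A+Mww^\top$ and $w^\top A^{-1}w=1$. With $w_+=Pw$ and $w_-=w-w_+$,
$$ww^\top\preceq(1+\eta)w_-w_-^\top+(1+1/\eta)w_+w_+^\top.$$

Since $w_-^\top A^{-1}w_-\le1$, we have $w_-w_-^\top\preceq A(I-P)$. The matrix $A+M(1+\eta)w_-w_-^\top$ agrees with $A$ on the range of $P$. On the orthogonal complement its eigenvalues are at most
$$\frac{1+M(1+\eta)}{g(1+\eta)}\,y\le y.$$
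It therefore has the same value of $H_y$ as $A$.

The remaining term increases $H_y$ by at most its trace, which is
$$M(1+1/\eta)\|w_+\|^2\le\frac{2M}\eta(A^2P)_{ii}.$$
Summing over $i$ proves the lemma. ∎

*Proof of Theorem 3.2.* Rescale so that all $v_i=1$, and hence $\|\Theta\|=L$. Constants depend only on $M$. Variable $j$ comes first with probability $1/p$, so $\mathbb Eu_j\ge1/p$ and we may assume that $p$ is large.

*A potential.* Set $m=\lceil\sqrt{2\log_gp}\,\rceil$ and $\eta=1/m$. Define levels and weights by
$$y_k=L\big(g(1+\eta)^2\big)^k\quad(-1\le k\le m),$$
$$\omega_0=1,\qquad\omega_{k+1}=g^{m-k}\omega_k\quad(0\le k\le m).$$
The weights are nondecreasing and $\omega_m=g^{m(m+1)/2}$. For $0\le k\le m$ we have $Lg^k\le y_k\le e^2Lg^k$. Let
$$\Phi(A)=\sum_{k=0}^m\omega_kH_{y_k}(A),$$
so that $\Phi(\Theta)=0$.

*Its growth in one step.* Suppose $A\succ0$ has diagonal entries at least 1 and $\|A\|\le2y_m$. Lemma 3.5 gives
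$$\sum_i\big[\Phi(T_iA)-\Phi(A)\big]\le2Mm\sum_\lambda\lambda^2\sum_{k:\ \lambda>(1+\eta)y_{k-1}}\omega_k. \tag{3.4}$$
We bound the contribution of each eigenvalue to the double sum.

If $\lambda\le(1+\eta)y_0$, only $k=0$ can occur, and the contribution is at most $4L^2$.

Otherwise, let $l\le m$ be the largest index with $\lambda>(1+\eta)y_l$. Only $k\le l+1$ can occur, so the inner sum is at most $(m+1)g^{m-l}\omega_l$. The definition of $l$, together with $\|A\|\le2y_m$ when $l=m$, gives
$$\lambda\le CLg^l\qquad\text{and}\qquad\lambda\le(m+1)(\lambda-y_l).$$
The contribution is thus at most $C'm^2Lg^m\,\omega_l(\lambda-y_l)$.

The terms $\omega_l(\lambda-y_l)$ sum to at most $\Phi(A)$. With $K=C''m^3Lg^m\ge2$, inequality (3.4) becomes
$$\sum_i\big[\Phi(T_iA)-\Phi(A)\big]\le K\big(\Phi(A)+Lp\big). \tag{3.5}$$
After enlarging $C''$, we also have
$$\sum_i\big[(T_iA)_{jj}-A_{jj}\big]\le M(A^2)_{jj}\le2My_mA_{jj}\le KA_{jj}. \tag{3.6}$$
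All summands on the left of (3.5) and (3.6) are nonnegative.

*Early arrivals.* Condition on $j$ having exactly $t$ predecessors, where $t\le p/(2K)$. At each of these $t$ visits, the next variable is uniform among at least $p/2$ candidates. Freeze the matrix as soon as its norm exceeds $2y_m$, and let $A^*$ be the result after $t$ visits.

By (3.5) and (3.6), each visit multiplies the expectations of $\Phi(A)+Lp$ and of $A_{jj}$ by at most $1+2K/p$. Hence
$$\mathbb E\,\Phi(A^*)\le eLp,\qquad\mathbb E\,A^*_{jj}\le e.$$
If the matrix has been frozen, then $\Phi(A^*)\ge\omega_my_m\ge g^mLp$, because $g^{m^2/2}\ge p$. By Markov's inequality this has probability at most $eg^{-m}\le1/4$. Likewise $\mathbb P\{A^*_{jj}>4e\}\le1/4$. With conditional probability at least $1/2$, therefore, $u_j\ge1/(4e)$.

Variable $j$ has at most $p/(2K)$ predecessors with probability at least $1/(2K)$. Thus $\mathbb Eu_j\ge1/(16eK)$. Finally, $g^m\le g\Lambda_p$ and $m^3=O((\log p)^{3/2})$. ∎

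## 4 Orderings adapted to the design

We now return to SCIP, so that $M=1$. Its conditional draws are left unchanged, and only the law of the order is altered.

**Theorem 4.1.** *Let $\Sigma\succ0$, and let $s^*$ be the separation vector of any knockoff construction for $\mathcal N(0,\Sigma)$. Using $O(p^3)$ arithmetic operations, Algorithm 1 draws an order under which SCIP satisfies*
$$\bar s_j\ge s_j^*/12\qquad\text{for every }j.$$

The algorithm holds a reserve for each variable that it has not yet considered. When it reaches $j$, it releases that reserve and decides at random whether to visit $j$ now or postpone it.

> **Algorithm 1** (Ordering with reserves).
>
> Rescale the variables, and $s^*$ with them, so that all $v_j=1$. Set $r=s^*/6$, $A=\Theta$ and $D=\Sigma-\operatorname{diag}(r)$.
>
> For $j=1,\dots,p$:
>
> 1. Set $D\leftarrow D+r_je_je_j^\top$. Compute $x=(D^{-1})_{jj}$ and $u=1/A_{jj}$.
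> 2. With probability $r_j(2-x)_+/u$, *accept* $j$, and set $A\leftarrow T_j(A)$ and $D\leftarrow D-\frac u2e_je_j^\top$.
>
> Output the accepted variables in increasing order, followed by the others in any order.

*Proof.* Let $D_j$ and $A_j$ be the matrices after round $j$. By (2.1), $D_0\succeq\frac23\Sigma$. By (2.2),
$$D_j=A_j^{-1}-\sum_{i>j}r_ie_ie_i^\top.$$

We first check that the algorithm is well defined. Suppose $D_{j-1}\succ0$, and write $\hat D=D_{j-1}+r_je_je_j^\top$. Since $\hat D\preceq A_{j-1}^{-1}\preceq\Sigma$, we have $x\ge1/u\ge1$. Since $\hat D-r_je_je_j^\top\succ0$, we have $r_jx<1$. Thus $r_j<u$ and $(2-x)_+\le1$, so the acceptance probability is less than one. Acceptance requires $x<2$. In that case $ux/2<1$, so $D_j\succ0$.

Next, put $z=\hat D^{-1}e_j$. The Sherman–Morrison formula gives
$$D_{j-1}^{-1}=\hat D^{-1}+\frac{r_j}{1-r_jx}zz^\top\succeq\hat D^{-1}+r_jzz^\top.$$
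If $x\ge2$, then $D_j=\hat D$. If $x<2$, the same formula and $u\le1$ give
$$\mathbb E\big[D_j^{-1}\mid\text{past}\big]=\hat D^{-1}+\frac{r_j(2-x)}u\cdot\frac u{2-ux}\,zz^\top\preceq\hat D^{-1}+r_jzz^\top.$$
In both cases $\mathbb E[D_j^{-1}\mid\text{past}]\preceq D_{j-1}^{-1}$. It follows that
$$\mathbb E\,D_j^{-1}\preceq D_0^{-1}\preceq\tfrac32\Theta\qquad\text{for all }j.$$

In round $j$ we have $x\le(D_{j-1}^{-1})_{jj}$, and hence $\mathbb Ex\le3/2$. If $j$ is accepted, its predecessors in the output are exactly the variables accepted before it, so its separation is $u$. Therefore
$$\bar s_j\ge\mathbb E\Big[u\cdot\frac{r_j(2-x)_+}u\Big]\ge r_j(2-\mathbb Ex)\ge\frac{r_j}2=\frac{s_j^*}{12}.$$

Each round makes a bounded number of rank-one updates to $A$ and $D^{-1}$, at cost $O(p^2)$. ∎

The constant cannot be raised above $1/2$. When $\Sigma=I$, the knockoff $\tilde X=-X$ has separation 2, while SCIP has separation 1 in every order.

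Theorem 4.1 compares separations variable by variable, which is more demanding than Definition 2.1. On ill-conditioned designs, the uniform shuffle can miss this standard by a factor of order $p/\log p$.

To see this, let $p$ be even and use (3.1) with $B=1$. Give half of the variables weight 1 and the other half weight $1/p$. The block of $\Theta$ on the light variables has norm $3/2$, so (2.1) allows $s_j^*=1$ on all of them, with $s_j^*=0$ on the rest. Each visit to a heavy variable multiplies $\Gamma$ by at least $3/2$. After $t=\lceil2\log_{3/2}p\rceil$ such visits, every later light variable has $s_j\le1/p$. Under the uniform shuffle, a light variable thus has
$$\bar s_j\le\frac t{p/2+1}+\frac1p=O\Big(\frac{\log p}p\Big).$$
Algorithm 1 gives it at least $1/12$.

## 5 Consequences for power

Let $\Sigma$ be a correlation matrix, and let $\mathcal S$ be a uniformly random subset of $\{1,\dots,p\}$ of size $k$. Given $\mathcal S$, we observe $n$ independent rows from the model
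$$Y=\beta^\top X+\xi,\qquad\beta=k^{-1/2}\mathbf 1_{\mathcal S},$$
where $\xi\sim\mathcal N(0,1)$ is independent of $X$. Each row receives SCIP knockoffs with its own independent order. The orders have a common law, which may depend on $\Sigma$ but not on $\mathcal S$.

We use the knockoff filter of Barber and Candès (2015) and Candès et al. (2018). A *flip-sign statistic* is a vector $W$ such that exchanging column $j$ with its knockoff negates $W_j$ and leaves the other entries unchanged. At level $q\in(0,1)$, the filter selects $\hat{\mathcal S}=\{j:W_j\ge\tau\}$. Here $\tau$ is the smallest nonzero $|W_j|$ for which
$$\frac{\iota+\#\{j:W_j\le-\tau\}}{\#\{j:W_j\ge\tau\}}\le q,$$
and $\tau=\infty$ if there is none. The choice $\iota=1$ is knockoffs+, which controls the FDR, and $\iota=0$ is the more liberal version. Power is $\mathbb E|\hat{\mathcal S}\cap\mathcal S|/k$.

**Proposition 5.1.** *The following hold for any law of the order.*

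*(a) For either version of the filter and every flip-sign statistic, even one that uses $\beta$ and the orders,*
$$\text{power}\le\frac{C_q}k+\Big(\frac n{8p}\sum_j\bar s_j\Big)^{1/2}.$$

*(b) Suppose that $p\ge2$, $k\ge1/q$, $\Sigma$ has condition number at most $\kappa$, and $n\min_j\bar s_j\ge C_\kappa k\log p$. Then knockoffs+ with*
$$W_j=\frac1{n\bar s_j}\sum_{i=1}^n(X_{ij}-\tilde X_{ij})Y_i$$
*has power at least $1-1/p$.*

The proof is in Appendix B. The statistic in (b) uses the fact that the nonzero coefficients are positive.

**Corollary 5.2.** *Fix $\kappa>2$ and $q\in(0,1)$, and let $k=\lceil\log p\rceil$. Consider correlation matrices with condition number at most $\kappa$. There is $C=C(\kappa)$ such that the following hold as $p\to\infty$.*

1. *With uniform orders and $n\le(\log p)^{-C}\,2^{\sqrt{2\log_2p}}$, there are designs on which the power of every flip-sign statistic tends to zero.*
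2. *With uniform orders and $n\ge C(\log p)^{7/2}\,2^{\sqrt{2\log_2p}}$, the procedure in Proposition 5.1(b) has power tending to one on every design.*
3. *With orders from Algorithm 1, run with all $s_j^*=2/\kappa$, that procedure has power tending to one on every design as soon as $n\ge C\log^2p$.*

*Proof.* The first claim combines Theorem 3.1 with Proposition 5.1(a). The second combines Theorem 3.2 with Proposition 5.1(b), using $v_j\ge1/\kappa$ and $L\le\kappa$. For the third, $s^*$ satisfies (2.1) because $\lambda_{\min}(\Sigma)\ge1/\kappa$. Theorem 4.1 then gives $\bar s_j\ge1/(6\kappa)$, and Proposition 5.1(b) applies. ∎

## 6 Discussion

For Gaussian covariates, the conditional draws of SCIP can come within a constant factor of every attainable separation vector. Whether they do depends on the law of the order. The worst-case loss of the uniform law exceeds every power of $\log p$ and is smaller than every power of $p$.

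**Scope.** None of our results affects FDR control. The example is asymptotic, and its logarithmic factors are large, so we do not claim that this particular design causes trouble at practical values of $p$.

The separation bounds depend only on second moments. They therefore also describe non-Gaussian covariates when each conditional draw is replaced by the population linear predictor plus independent centered noise with the residual variance. Such knockoffs are in general valid only to second order.

**Open questions.**

- *Does a good order exist beyond the Gaussian case?* Algorithm 1 relies on the conditional variances not depending on the data. It would be useful to have an analogue for discrete graphical models.
- *What is the best constant in Theorem 4.1?* It lies between $1/12$ and $1/2$.
- *What is the correct power of $\log p$ in Corollary 3.3?* Our lower bound weakens as $\kappa$ decreases to 2, and the true power may depend on $\kappa$.

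## A Amplification by the core

We prove Lemma 3.4. In terms of $x=a\gamma/N$, one iteration is $x'=x\psi(x)$, and
$$\frac1x-\frac1{x'}=\frac M{1+gx}.$$
Since $Ma>1$, we can choose $\varepsilon>0$ with $\alpha=(1+g\varepsilon)/(Ma)<1$.

The quantity $1/x$ starts at $N/a$ and stays positive. It falls by at least $M/(1+g\varepsilon)$ in each step taken with $x\le\varepsilon$. Hence $x>\varepsilon$ after at most $\lceil\alpha N\rceil$ steps. Each later step multiplies $\gamma\ge1$ by at least $\psi(\varepsilon)>1$. The final value is thus at least $\psi(\varepsilon)^{(1-\alpha)N-1}$. ∎

## B From separation to power

We prove Proposition 5.1.

*Part (a).* Fix $\mathcal S$, and let $\mathbb P$ be the joint law of the orders, covariates, knockoffs and responses. Let $\mathbb P'$ be the law obtained by generating each response as $\beta^\top(X+\tilde X)/2+\xi$ instead. Since $\operatorname{Cov}(X-\tilde X)=2\operatorname{diag}(\bar s)$,
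$$\operatorname{KL}(\mathbb P\,\|\,\mathbb P')=\frac n2\,\mathbb E\Big(\frac{\beta^\top(X-\tilde X)}2\Big)^2=\frac n{4k}\sum_{j\in\mathcal S}\bar s_j.$$

Under $\mathbb P'$, exchanging any set of columns with their knockoffs preserves the joint law. By the flip-sign property, the signs of the nonzero $W_j$ are then independent fair coins given $(|W_1|,\dots,|W_p|)$.

Sort the nonzero $|W_j|$ in decreasing order, breaking ties by index. If $|\hat{\mathcal S}|\ge i\ge1$, then for some $l\ge i$ at most $lq/(1+q)$ of the first $l$ signs are negative. Hoeffding's inequality gives
$$\mathbb P'\{|\hat{\mathcal S}|\ge i\}\le\sum_{l\ge i}\exp\Big(-2l\Big(\frac12-\frac q{1+q}\Big)^2\Big).$$
Summing over $i$ shows that $\mathbb E'|\hat{\mathcal S}|\le C_q$.

The fraction $|\hat{\mathcal S}\cap\mathcal S|/k$ lies in $[0,1]$. By Pinsker's inequality, its mean under $\mathbb P$ is at most
$$\frac{C_q}k+\Big(\frac n{8k}\sum_{j\in\mathcal S}\bar s_j\Big)^{1/2}.$$
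Averaging over $\mathcal S$ and applying Jensen's inequality proves (a).

*Part (b).* Fix $\mathcal S$ and $j$, and put $Z=(X_j-\tilde X_j)Y$. Then $\mathbb EZ=\bar s_j\beta_j$. Given the order, the two factors of $Z$ are centered Gaussian variables. Their variances are $2s_j\le2$ and at most $1+\kappa$, respectively. By the Cauchy–Schwarz inequality, for every integer $l\ge2$,
$$\mathbb E|Z|^l\le l!\,C^l\,\mathbb E\,s_j^{l/2}\le l!\,C^l\,\bar s_j,$$
where $C$ depends only on $\kappa$. Bernstein's inequality gives
$$\mathbb P\{|W_j-\beta_j|>t\}\le2\exp(-c_\kappa n\bar s_jt^2),\qquad0<t\le1.$$

Take $t=1/(3\sqrt k)$. If $C_\kappa$ is large enough, then with probability at least $1-1/p$ we have $W_j\ge2t$ for all $j\in\mathcal S$ and $|W_j|\le t$ for all other $j$. On this event, the ratio in the filter equals $1/k\le q$ at the threshold $\min_{j\in\mathcal S}W_j$. Hence $\tau$ is at most that threshold, and $\mathcal S\subseteq\hat{\mathcal S}$. ∎
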